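# How Close to Zero Violation without Slater's Condition? A Sharp Law for Offline CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline algorithms for the Constrained Markov Decision Process (CMDP) rely on Slater's condition to reach zero constraint violation. That condition fails whenever a constraint is an equality. We ask how small the violation can be in this case, when the learned policy may use the history of its own trajectory. For tabular CMDPs with finitely valued rewards and utilities, the minimax violation from $N\ge0$ offline samples is
$$(N+2)^{-\exp\left(\frac{\pi D/\sqrt8+o(1)}{\sqrt{1-\gamma}}\right)}$$
as the discount factor $\gamma$ tends to one, uniformly in $N$. Here $D>0$ is the distance from the model class to the infeasible models, measured by the largest Fisher information per step that a policy can collect. The upper and lower bounds match, including the constant $\pi/\sqrt8$. The same law gives the reward that must be sacrificed for zero violation in a nondegenerate CMDP with inequality constraints.

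## 1 Introduction

Safe reinforcement learning is commonly modeled by a discounted CMDP. At time $t$ the agent takes an action in a finite state space and receives a reward $r_t$ and a utility vector $\mathbf u_t\in[-1,1]^I$. The problem is
$$\max_\pi\ J(\pi):=\mathbb E\sum_{t\ge0}\gamma^tr_t\qquad\text{s.t.}\qquad J^u_i(\pi):=\mathbb E\sum_{t\ge0}\gamma^t\mathbf u_{t,i}\ge0,\quad i\in[I].\tag{1}$$

Chen, Zhang and Wen [3] solve (1) from $N$ offline samples with zero violation. They tighten every constraint by a margin of order $N^{-1/2}$, which requires Slater's condition. Their Theorem 5.2 shows that without this condition a violation of order $N^{-1/2}$ can be unavoidable. In their example the threshold equals the largest attainable utility, so an arbitrarily small change of the model makes the problem infeasible.

Slater's condition also fails for a more ordinary reason. A budget that must balance, or two groups that must receive equal expected service, give a pair of opposite inequalities. Such a problem has no Slater point, although it may be far from infeasible. This leads to our question:

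> *Without Slater's condition, how close to zero can the violation be brought, and what takes the place of the Slater constant?*

Stationary policies suffice for a known model [1], but they are a real restriction for a learner, so we allow history-dependent outputs. The minimax violation is then
$$(N+2)^{-k},\qquad\text{where}\qquad\sqrt{1-\gamma}\,\log k\longrightarrow\frac{\pi D}{\sqrt8}\quad\text{as }\gamma\to1,\tag{2}$$
and $D$ is an information distance to infeasibility.

**Main Contribution.**

- We define the distance $D$ and characterize the models at which it is positive (Lemma 2.2).
- We give an Explore-Cancel-Commit (ECC) algorithm that attains (2) (Theorem 4.1). It reads a single real statistic from the dataset.
- We prove a matching lower bound for all learners and all history-dependent policies (Theorem 5.1). Neither bound needs a mixing or nondegeneracy assumption beyond $D>0$.
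- For nondegenerate instances of (1), we show that the reward loss needed for zero violation also obeys (2), under single-policy concentrability (Theorem 6.1).

These results are statistical and asymptotic. The model class is fixed as $\gamma\to1$, the threshold on $\gamma$ is not explicit, and we make no claim about running time.

**Related Work.** The worst-case sample complexity of CMDPs scales as $\epsilon^{-2}$, both offline [3] and with a generative model [11]. Jiang and Ye [6] identify an optimal LP basis and obtain an instance-dependent $\tilde O(1/\epsilon)$ bound, with violation $\epsilon$. Section 6 also works on an optimal basis, and its exponent of $1/\epsilon$ tends to zero as $\gamma\to1$. Under the average-reward criterion, adaptive policies can meet the constraints exactly [2], because early errors cost nothing. Formula (2) measures how much of this survives discounting.

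The closest idea is the Bernoulli factory [7], which simulates a function of an unknown probability without bias. Nacu and Peres [8] relate exponential tails of its running time to analyticity of the function. Discounting imposes a similar restriction here. The double exponential reflects the classical loss of accuracy in analytic continuation along a strip, see [10]. Distance to infeasibility as a condition measure goes back to Renegar [9]. We also use sequential design in the spirit of Chernoff [4], and Hoeffding's U-statistics [5].

## 2 Problem setup

### 2.1 Models, policies and offline data

Let $\mathcal Z\subseteq\mathcal S\times\mathcal A$ be the finite set of allowed state-action pairs, with at least one action in each state. The initial distribution $\rho_0$ is known. Playing $z\in\mathcal Z$ produces an outcome
$$o=(s',r,\mathbf u)\in\mathcal O:=\mathcal S\times\mathcal V,$$
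where $\mathcal V\subset[-1,1]^{1+I}$ is a known finite set. We assume that $0$ is interior to the convex hull of the utility vectors in $\mathcal V$, as it is for $\mathbf u\in\{\pm1\}^I$.

A *model* is a family $Q=(Q_z)\in\mathcal Q:=\Delta(\mathcal O)^{\mathcal Z}$ of outcome laws. It determines the transition kernel $P(\cdot|z)$ and the mean utilities $u(z)$. As in [3], the dataset consists of $N$ independent pairs $(z,o)$ with $z\sim\mu$ and $o\sim Q_z$.

A *policy* chooses its action at random, given the past states, actions and outcomes. A stationary policy is *positive* if it uses every allowed action with positive probability. A model is *communicating* if positive policies induce irreducible chains.

Until Section 6, the task is to satisfy $J^u_i(\pi)=0$ for all $i$ in a set $\mathcal I$ of $m\ge1$ indices. We write $\mathbf u$, $u$ and $J^u$ for the corresponding vectors in $\mathbb R^m$, and set
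$$\mathrm{violation}(\pi):=\|J^u(\pi)\|_1 .$$
This is the violation measure of [3], applied to $m$ pairs of opposite inequalities. Throughout, $h:=\sqrt{1-\gamma}$.

### 2.2 Flows and the distance to infeasibility

Fix a state $s_\circ$. The normalized occupancy measure $d\ge0$ of any policy satisfies
$$\sum_zd_z=1,\qquad\sum_ad_{(s,a)}-\gamma\sum_zd_zP(s|z)=(1-\gamma)\rho_0(s)\quad(s\ne s_\circ).\tag{3}$$
Let $\mathcal F(Q)$ be the set of nonnegative solutions at $\gamma=1$. We call them *flows*. Put
$$\mathcal J(Q):=\Big\{\sum_zd_zu(z):d\in\mathcal F(Q)\Big\},$$
and call $Q$ *infeasible* if $0\notin\mathcal J(Q)$.

Let $\mathbb S$ be the product over $z$ of the unit spheres of $\mathbb R^{\mathcal O}$. A point $x\in\mathbb S$ represents the model $x^2$, squared entrywise. For a tangent vector $\dot x$, the Fisher information of one outcome at $z$ is $4|\dot x_z|^2$. The largest information per step is therefore
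$$\|\dot x\|_x^2:=4\max_{d\in\mathcal F(x^2)}\sum_zd_z|\dot x_z|^2.\tag{4}$$

**Definition 2.1.** Let $\mathrm{dist}(Q,Q')$ be the infimum of $\int_0^1\|\dot x\|_x\,dt$ over piecewise $C^1$ paths in $\mathbb S$ with $x(0)^2=Q$ and $x(1)^2=Q'$. Define
$$\mathsf D(Q):=\inf\{\mathrm{dist}(Q,Q'):Q'\text{ is infeasible}\}.$$

This pseudometric is at most a constant times $|\sqrt Q-\sqrt{Q'}|$, so it is continuous. The following lemma is proved in Appendix A.

**Lemma 2.2.**

1. *The function (4) is upper semicontinuous, and the infeasible models form an open set. Over the communicating models, (4) is a continuous family of norms.*
2. *$\mathsf D(Q)>0$ if and only if $Q$ is communicating and $0\in\operatorname{int}\mathcal J(Q)$.*

For example, take one state, two actions, $r\equiv0$, and $\mathbf u\in\{\pm1\}$ with means $\theta_1>0>\theta_2$. Then $\mathsf D=\arcsin\min\{\theta_1,-\theta_2\}$.

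### 2.3 The minimax violation

The learner knows that the model lies in a nonempty, relatively open class $\mathcal U\subseteq\mathcal Q$ with
$$D:=\inf_{Q\in\mathcal U}\mathsf D(Q)>0.$$
The class may be a small neighborhood of one model, or an entire set $\{\mathsf D>D\}$. Let $\epsilon^*_\gamma(N)$ be the infimum of those $\epsilon$ for which some learner has violation at most $\epsilon$ with probability at least $2/3$, under every $Q\in\mathcal U$.

## 3 The Explore-Cancel-Commit (ECC) algorithm

Fix $0<\eta<D/9$ and put
$$\varrho(Q):=\mathrm{dist}(Q,\mathcal U),\qquad\mathcal K:=\{\varrho\le D-\eta\}.$$
The set $\mathcal K$ is compact, and $\mathsf D\ge\eta$ on it. We call a function of $(\gamma,Q)$ *regular* if, for $Q\in\mathcal K$ and $\gamma$ near $1$, it is a ratio of real polynomials whose denominator has no zero on $\{1\}\times\mathcal K$.

The algorithm has three ingredients, none of which depends on $\gamma$ or $N$. The first is a polynomial that tracks the distance from $\mathcal U$.

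**Lemma 3.1.** *There is a real polynomial $\phi$ with $|\phi-\varrho|\le\eta$ on $\mathcal Q$ and*
$$\inf_{d\in\mathcal F(Q),\,d>0}\ \sum_z\frac{V_z(Q)}{d_z}<1\quad\text{on }\mathcal K,\qquad V_z(Q):=\operatorname{Var}_{o\sim Q_z}\frac{\partial\phi}{\partial Q_z(o)}.\tag{5}$$

The second is an exploration routine that estimates $\phi$ efficiently. We call one run of it a *block*.

**Lemma 3.2.** *There are an integer $n$ and a finite-memory routine with the following properties for all $Q\in\mathcal K$. It starts at $s_\circ$ and ends at $s_\circ$ after a time $\tau\ge1$, with a record $\Xi$ in a finite set.*

1. *The record contains independent draws $o_z\sim Q_z$, one for each $z$.*
2. *A real function $U(\Xi)$ satisfies*
$$\mathbb EU=\phi(Q),\qquad1+\mathbb E\tau+n^2\operatorname{Var}U<2n.\tag{6}$$
3. *The expected discounted utility of a block is regular, and so are*
$$p_\xi:=\mathbb P(\Xi=\xi),\qquad b_\xi:=\mathbb E\Big[\frac{1-\gamma^\tau}{1-\gamma}\mathbf 1\{\Xi=\xi\}\Big].$$

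Both lemmas are proved in Appendix B. Successive blocks are i.i.d., and $T_l$ denotes the total length of the first $l$ blocks.

The third ingredient is a list $\pi_1,\dots,\pi_q$ of positive stationary policies. Let $v_j(\gamma,Q)$ be $1-\gamma$ times the utility vector of $\pi_j$ started at $s_\circ$. It is regular by (3) and irreducibility. Positive flows are dense in $\mathcal F(Q)$ (Appendix A). So by Lemma 2.2 and compactness, we can choose the list and $a\in(0,\frac12]$ such that
$$[-2a,2a]^m\subseteq\operatorname{conv}\{v_j(1,Q):j\le q\}\qquad\text{for all }Q\in\mathcal K.$$

Let $\mu_{\min}\ge0$ be a known lower bound for $\mu$ on $\mathcal Z$. For a confidence level $\delta$, put $\bar N:=N\mu_{\min}/\log(2/\delta)$. The constants $C_1,l_0$, the rule $\alpha$ and the weights $Y_l$ below are specified in Section 4.2.

**Algorithm 1 (ECC).**

*Offline stage.* Set $\sigma=\min\{\frac12,C_1\bar N^{-1/2}\}$. If $\sigma=\frac12$, set $\phi^c=0$. Otherwise let $\phi^c$ be the value of $\phi$ at the empirical model, clipped to $[-\eta,\eta]$. Choose the weights $Y_l$ for the set
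$$\mathcal W=\{Q\in\mathcal U:|\phi(Q)-\phi^c|\le2\eta\sigma\},$$
taking them to be zero if this set is empty.

*Output policy.*

1. Play uniformly at random until the state is $s_\circ$.
2. Select an index $j$ by one of two branches.
   - *Coarse branch, with probability $1-a$.* Run $l_0$ blocks. Let $\hat Q$ be a point of $\mathcal K$ nearest to the empirical model of the draws in Lemma 3.2(1). Draw $j\sim\alpha(\hat Q)$.
   - *Fine branch, with probability $a$.* Draw $M$ with $\mathbb P(M=l)=(1-\gamma)\gamma^l$ for $l\ge0$, and run $M$ blocks. Form
   $$Z=\sum_{l=0}^M\gamma^{-l}Y_l(\Xi_1,\dots,\Xi_l)\in[-\tfrac12,\tfrac12]^q.$$
   Draw $j$ with probability $(1+Z_j-\bar Z)/q$, where $\bar Z$ is the mean coordinate of $Z$.
3. Follow $\pi_j$ forever.

## 4 The constraint violation of ECC

### 4.1 Main result

We allow a target $y$ other than $0$, because Section 6 needs it.

**Theorem 4.1.** *For every $c<\pi D/\sqrt8$ there are $\eta>0$ and $\gamma_0<1$ with the following property. Let $\gamma\in[\gamma_0,1)$, $N\ge0$, $\delta\in(0,1)$ and $y\in[-1,1]^m$. Under every $Q\in\mathcal U$, with probability at least $1-\delta$, the output of ECC satisfies*
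$$\|J^u(\hat\pi)-y\|_1\le(2+\bar N)^{-\exp(c/\sqrt{1-\gamma})}.$$

### 4.2 The analysis of ECC

The coarse branch leaves a small residual that depends on the unknown model. The fine branch must cancel it. We first determine which functions of the model the fine branch can produce.

For a nonempty set $\mathcal W\subseteq\mathcal U$, a tolerance $\varepsilon\in(0,1]$ and a bounded function $f:\mathcal W\to\mathbb C$, define
$$\|f\|:=\inf\Big\{\sum_l\gamma^{-l}\sup|Y_l|+\frac1\varepsilon\sup_{\mathcal W}\Big|f-\sum_l\mathbb E[\gamma^{T_l}Y_l]\Big|\Big\}.\tag{7}$$
The infimum is over finite sequences of complex functions $Y_l(\Xi_1,\dots,\Xi_l)$, $l\ge0$. A small norm means that small weights reproduce $f$ to within $\varepsilon$.

Call $(\mathcal W,\phi^c,\sigma)$ *admissible* if $|\phi^c|\le\eta$, $0<\sigma\le\frac12$, and $|\phi-\phi^c|\le2\eta\sigma$ on $\mathcal W$. The main step is the following bound, proved in Appendix C.

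**Proposition 4.2.** *Let $k=\exp\big(\pi(D-8\eta)/(\sqrt8\,h)\big)$ and $\varepsilon=\sigma^k$. For every regular $f$, uniformly over admissible triples,*
$$\limsup_{\gamma\to1}\|f(\gamma,\cdot)\|\le\max_{Q\in\mathcal K}|f(1,Q)|.$$

*Proof of Theorem 4.1.* Choose $\eta$ so that $\pi(D-8\eta)/\sqrt8>c$.

**Step 1: the value of the output policy.** Let $\beta_0$ be the expected discount at the first visit to $s_\circ$, and let $w_0$ be the expected discounted utility before that visit. Both are regular, and $\beta_0=1$ at $\gamma=1$. Let $w_1$ be the expected discounted utility of a block. Put $b=\sum_\xi b_\xi$ and $\beta=\mathbb E\gamma^\tau=1-h^2b$.

Independence of the blocks gives
$$\mathbb E[\gamma^{T_M}Z]=\sum_l\mathbb E[\gamma^{T_l}Y_l]\sum_{i\ge0}(1-\gamma)(\gamma\beta)^i=\frac1{1+\gamma b}\sum_l\mathbb E[\gamma^{T_l}Y_l].$$
Write $\bar v=q^{-1}\sum_jv_j$. With zero weights, the normalized utility vector of the fine branch is
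$$e=h^2w_0+\beta_0\frac{\gamma w_1+\bar v}{1+\gamma b}\in[-1,1]^m.$$
Let $e'$ be the normalized utility vector of the coarse branch. Both $e$ and $e'$ are regular, and
$$h^2J^u(\hat\pi)=R+\Gamma\sum_l\mathbb E[\gamma^{T_l}Y_l],\qquad R:=(1-a)e'+ae,\tag{8}$$
where $\Gamma$ has columns $\frac{a\beta_0}{q(1+\gamma b)}(v_j-\bar v)$. This matrix has rank $m$ on $\{1\}\times\mathcal K$. Hence $\Gamma^+=\Gamma^\top(\Gamma\Gamma^\top)^{-1}$ is regular. It does not depend on $l_0$.

**Step 2: the coarse branch.** For each $\hat Q\in\mathcal K$, choose a probability vector $\alpha(\hat Q)$ with
$$\sum_j\alpha_j(\hat Q)v_j(1,\hat Q)=-\frac a{1-a}\,e(1,\hat Q).$$
This is possible because the right side lies in $[-2a,2a]^m$. We have $e'(1,Q)=\mathbb E\sum_j\alpha_j(\hat Q)v_j(1,Q)$.

As $l_0\to\infty$, $\hat Q\to Q$ in probability, uniformly on $\mathcal K$. By uniform continuity of $v_j$ and $e$, the function $R(1,\cdot)$ tends to $0$ uniformly. Fix $l_0$ so that $\|\Gamma^+R\|_\infty\le\frac14$ on $\{1\}\times\mathcal K$.

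**Step 3: the fine branch.** Put $f=\Gamma^+(h^2y-R)$. By Proposition 4.2, every coordinate of $f$ has norm below $\frac12$ when $\gamma$ is near $1$, for all $y$ and all admissible triples. Taking real parts in (7), we obtain weights $Y_l\in\mathbb R^q$ such that, for every $j$,
$$\sum_l\gamma^{-l}\sup|Y_{l,j}|\le\tfrac12,\qquad\sup_{\mathcal W}\Big|f_j-\sum_l\mathbb E[\gamma^{T_l}Y_{l,j}]\Big|\le\sigma^k.$$
These are the weights of Algorithm 1. Since $\sigma\le\frac12$, equation (8) gives, on $\mathcal W$ and for $\gamma$ near $1$,
$$\|J^u(\hat\pi)-y\|_1\le Ch^{-2}\sigma^k\le\sigma^{k/2}.$$

**Step 4: the data.** We have $|\phi|\le\eta$ on $\mathcal U$, so $\mathcal W=\mathcal U$ when $\sigma=\frac12$. Otherwise, apply Chernoff's bound to the counts and Hoeffding's inequality to the empirical rows. Since $\phi$ is Lipschitz, a large enough constant $C_1$ gives $Q\in\mathcal W$ with probability at least $1-\delta$.

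In both cases $\sigma\le(2+\bar N)^{-c_1}$ for a constant $c_1>0$. Finally, $c_1k/2\ge e^{c/h}$ for $\gamma$ near $1$. ∎

## 5 Lower bound on the constraint violation

**Theorem 5.1.** *For every $c>\pi D/\sqrt8$ there is $\gamma_0<1$ with the following property. For every $\gamma\in[\gamma_0,1)$, $N\ge0$, $\mu$ and learner, there is a model in $\mathcal U$ under which, with probability at least $3/4$,*
$$\mathrm{violation}(\hat\pi)>(N+2)^{-\exp(c/\sqrt{1-\gamma})}.$$

The proof is in Appendix D. It joins $\mathcal U$ to an infeasible model by a nearly shortest analytic path. Along this path, the value of every policy extends holomorphically to a strip whose half-width is about $\sqrt2h$ in units of (4). The value is large at the far end, which limits the number of points near $\mathcal U$ at which it can be very small.

Theorems 4.1 and 5.1 together give (2).

**Corollary 5.2.** *If $\mu>0$ on $\mathcal Z$, then uniformly in $N\ge0$,*
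$$\lim_{\gamma\to1}\sqrt{1-\gamma}\,\log\frac{\log(1/\epsilon^*_\gamma(N))}{\log(N+2)}=\frac{\pi D}{\sqrt8}.$$

**Remark 5.3.** Stationary outputs cannot beat the rate $N^{-1/2}$. Take $Q\in\mathcal U$ with positive entries, and a value in $\mathcal V$ with utility $\mathbf u^\dagger\ne0$. Let $Q^t$ substitute this value with probability $t$, leaving $s'$ unchanged. Every stationary policy satisfies
$$J^u(\pi;Q^t)=(1-t)J^u(\pi;Q)+t\mathbf u^\dagger/(1-\gamma).$$
The $\chi^2$-divergence per sample is $O(t^2)$. Le Cam's two-point argument therefore forces a violation of order $(1-\gamma)^{-1}(N+2)^{-1/2}$.

## 6 The price of zero violation under inequality constraints

We return to problem (1), with all actions allowed. Consider its average-reward LP at a model $Q^0$: maximize the mean reward over $d\in\mathcal F(Q^0)$, subject to $\langle d,u_i\rangle\ge0$ for $i\in[I]$.

We call $Q^0$ *nondegenerate* if there are a set $B$ of pairs and a set $\mathcal I\subseteq[I]$, with $|B|=|\mathcal S|+|\mathcal I|$, such that:

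- equations (3) at $\gamma=1$, together with $\langle d,u_i\rangle=0$ for $i\in\mathcal I$, form a nonsingular system for $d$ supported on $B$;
- the solution is positive on $B$ and satisfies the remaining constraints strictly;
- the multipliers of $\mathcal I$ and the reduced costs outside $B$ are positive.

**Theorem 6.1.** *Let $Q^0$ be nondegenerate with $\mathcal I\ne\emptyset$, and let $\mathcal U$ be a sufficiently small open neighborhood of $Q^0$. Compute $D$ with allowed pairs $B$ and equality constraints $\mathcal I$. Then $D>0$. For each fixed $c$, the following hold for $\gamma$ near $1$ and all $N\ge0$.*

1. *Let $c<\pi D/\sqrt8$. Suppose that the true model lies in $\mathcal U$ and its optimal normalized occupancy measure is at most $\psi\mu$, with $\psi$ known. With probability at least $1-\delta$, ECC returns a policy that satisfies every constraint of (1) and*
$$J(\pi^*)-J(\hat\pi)\le\Big(2+\frac N{\psi\log(2/\delta)}\Big)^{-\exp(c/\sqrt{1-\gamma})}.$$
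2. *Let $c>\pi D/\sqrt8$. For every learner there is a model in $\mathcal U$ under which, with probability at least $3/4$, the reward gap or the total violation exceeds $(N+2)^{-\exp(c/\sqrt{1-\gamma})}$.*

The coverage condition in part 1 holds whenever $\psi\ge C^*$ in the notation of [3]. The proof is in Appendix E.

## Appendix A Proof of Lemma 2.2

**Part 1.** The map $Q\mapsto\mathcal F(Q)$ has a compact graph. This gives upper semicontinuity of (4) and openness of the infeasible set.

In a communicating model the uniform policy has a positive flow. Hence (4) is a norm, and positive flows are dense in $\mathcal F(Q)$. Each positive flow is the stationary distribution $d^\pi(Q)$ of a positive policy $\pi$, and $d^\pi$ is continuous on the open set of communicating models. There (4) is a supremum of continuous functions, so it is also lower semicontinuous.

**Part 2.** Suppose that $Q$ is communicating and $0\in\operatorname{int}\mathcal J(Q)$. Finitely many positive policies witness the latter property, so it persists near $Q$. Near $Q$, the norm (4) also dominates a multiple of the Euclidean norm. Hence $\mathsf D(Q)>0$.

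Next suppose that $0\notin\operatorname{int}\mathcal J(Q)$. Choose $v\ne0$ with $v\cdot y\ge0$ for all $y\in\mathcal J(Q)$, and a value in $\mathcal V$ with $v\cdot\mathbf u>0$. In every row, substitute this value with probability $t$, leaving $s'$ unchanged. The flows are unchanged, and the new model is infeasible for every $t>0$. Thus $\mathsf D(Q)=0$.

Finally suppose that $Q$ is not communicating. Some nonempty proper set $E\subset\mathcal S$ is closed under all allowed actions. Fix $s_\dagger\notin E$ and a small $t>0$, and make three moves.

1. Mix every row outside $E$, with weight $t$, with a jump into $E$. This has length $O(\sqrt t)$.
2. Change the rows of $s_\dagger$ so that they yield a fixed utility $\mathbf u^\dagger\ne0$, jump into $E$ with probability $t$, and otherwise stay at $s_\dagger$. Use the path $(Q^{\rm old}\cos^2\theta+Q^{\rm new}\sin^2\theta)^{1/2}$. Along it $E$ is closed, and every row outside $E$ enters $E$ with probability at least $t$. All flows therefore vanish outside $E$, and the move has length zero.
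3. Make $s_\dagger$ absorbing, and mix every other row, with weight $t$, with a jump to $s_\dagger$. This has length $O(\sqrt t)$.

The final model has $\mathcal J=\{\mathbf u^\dagger\}$, so it is infeasible. Letting $t\to0$ gives $\mathsf D(Q)=0$. ∎

## Appendix B Proofs for Section 3

### B.1 Proof of Lemma 3.1

View $\varrho$ as a function on $\mathbb S$, and put $\tilde{\mathcal K}=\{x:x^2\in\mathcal K\}$. The change of $\varrho$ along a path is at most the length of the path.

For a small $\eta'>0$, convolve $(1-\eta')\varrho$ with a smooth probability density on the product of the rotation groups, concentrated near the identity. The result is smooth and uniformly close to $\varrho$. By Lemma 2.2, the norm (4) is continuous near $\tilde{\mathcal K}$. Small rotations therefore distort it by a factor arbitrarily close to $1$. So the differential of the smoothed function has dual norm at most $1-\eta'/2$ on $\tilde{\mathcal K}$.

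Approximate this function in $C^1$ by a polynomial in $x$, and average over all sign changes of the coordinates. Sign changes preserve $\varrho$, $\tilde{\mathcal K}$ and (4). We obtain a polynomial $\phi$ in $Q=x^2$, within $\eta$ of $\varrho$, whose differential has dual norm below $1$ on $\tilde{\mathcal K}$.

The spherical gradient $g$ of $\phi$ satisfies $|g_z|^2=4V_z$. By the minimax theorem, its squared dual norm is
$$\sup_{\dot x}\big(2g\cdot\dot x-\|\dot x\|_x^2\big)=\min_{d\in\mathcal F(Q)}\sup_{\dot x}\sum_z\big(2g_z\cdot\dot x_z-4d_z|\dot x_z|^2\big)=\min_{d\in\mathcal F(Q)}\sum_z\frac{V_z}{d_z},$$
with the convention $0/0=0$. Mixing a minimizer with a small amount of a positive flow gives (5). ∎

### B.2 Proof of Lemma 3.2

We first recall the unbiased estimator of a polynomial $p(Q)$. Given $n_z$ independent draws from each $Q_z$, with counts $n_z(o)$, replace each factor $\prod_oQ_z(o)^{\alpha_o}$ by
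$$\frac{\prod_o(n_z(o))_{\alpha_o}}{(n_z)_{|\alpha|}},$$
where subscripts denote falling factorials. The resulting statistic is unbiased. Uniformly over the data, it equals
$$p(\hat Q)+O(1/\min_zn_z),\tag{9}$$
where $\hat Q$ is the empirical model. By Taylor expansion, for $p=\phi$ its variance is $\sum_zV_z/n_z+O((\min_zn_z)^{-3/2})$.

A *design* is a positive policy $\pi$ together with a positive vector $d$. To run it, follow $\pi$ until each $z$ has been played at least $n_z=\lceil nd_z\rceil$ times, and keep the first $n_z$ outcomes at $z$. These are independent draws from the laws $Q_z$, as one sees by generating the outcomes of each pair in advance.

Return times to $z$ have mean $1/d^\pi_z(Q)$. Return and hitting times have bounded second moments on $\mathcal K$. Uniformly on $\mathcal K$, the design therefore has expected duration at most $nT(Q)+O(\sqrt n)$, and its estimator of $\phi$ has variance $(W(Q)+o(1))/n$, where
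$$T(Q)=\max_z\frac{d_z}{d^\pi_z(Q)},\qquad W(Q)=\sum_z\frac{V_z(Q)}{d_z}.$$
By (5), each $Q\in\mathcal K$ has a design with $T(Q)=1$ and $W(Q)<1$. By continuity and compactness, finitely many designs achieve $\min_j(T_j+W_j)\le2-2\eta'$ on $\mathcal K$, for some $\eta'>0$.

A block has three phases.

1. Play uniformly until every pair has been played $n_0$ times, and keep the first $n_0$ outcomes of each. Select the design that minimizes $T_j+W_j$ at a point of $\mathcal K$ nearest to the empirical model.
2. Run that design, and let $U$ be its unbiased estimator of $\phi$.
3. Play uniformly until the state is $s_\circ$.

The record consists of the kept outcomes, which gives property 1.

Choose $n_0$ so that the expected value of $T_j+W_j$ at the selected design is at most $2-\eta'$ on $\mathcal K$. The estimator is unbiased given the first phase. The first and last phases have expected length bounded independently of $n$. Hence
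$$1+\mathbb E\tau+n^2\operatorname{Var}U\le(2-\eta'+o(1))n,$$
and a large $n$ gives (6).

The current state and the partial record form a finite absorbing Markov chain, whose transition probabilities are linear in $Q$. On $\mathcal K$ absorption is certain from every state, so the transient matrix $\mathsf T$ has spectral radius below $1$. Let $\iota$ be the initial row vector and $a_\xi$ the vector of one-step absorption probabilities with record $\xi$. Then
$$p_\xi=\iota(\mathrm{Id}-\mathsf T)^{-1}a_\xi,\qquad b_\xi=\iota(\mathrm{Id}-\gamma\mathsf T)^{-1}(\mathrm{Id}-\mathsf T)^{-1}a_\xi.$$
The expected discounted utility is $\iota(\mathrm{Id}-\gamma\mathsf T)^{-1}$ applied to the one-step mean utilities. All three are regular. ∎

## Appendix C Proof of Proposition 4.2

### C.1 The norm and a continuity argument

Definition (7) gives
$$\sup_{\mathcal W}|f|\le\|f\|\le\varepsilon^{-1}\sup_{\mathcal W}|f|,\qquad\|1\|=1.$$
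The norm is also submultiplicative. Suppose that $f$ and $g$ have representations with weight costs $A_1,A_2$ and errors $e_1,e_2$. Applying their weights to consecutive groups of blocks represents $fg$ with cost at most $A_1A_2$ and error at most $A_1e_2+A_2e_1+e_1e_2$. The total in (7) is then at most $(A_1+e_1/\varepsilon)(A_2+e_2/\varepsilon)$.

Thus the bounded functions on $\mathcal W$ form a Banach algebra. Decreasing $\varepsilon$ to $\varepsilon'$ multiplies a norm by a factor in $[1,\varepsilon/\varepsilon']$, so norms are continuous in $\varepsilon$.

Put $A=1+\max_\xi\max_{\mathcal K}b_\xi(1,\cdot)$, and consider the condition
$$\|b_\xi\|\le A\ \text{ for all }\xi,\qquad\|\phi\|\le D-2\eta.\tag{H}$$

**Lemma C.1.** *Take a sequence $\gamma\to1$, with admissible triples and tolerances $\varepsilon\in[\sigma^k,1]$, along which (H) holds. Then:*

*(a) $\limsup\|f\|\le\max_{\mathcal K}|f(1,\cdot)|$ for every regular $f$;*

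*(b) $\limsup\|\phi\|\le D-4\eta$.*

The proposition follows from this lemma. At $\varepsilon=1$ the norm is the supremum on $\mathcal W$, so (H) holds strictly. Suppose that (H) failed at $\varepsilon=\sigma^k$ along some sequence $\gamma\to1$. By continuity, there would be tolerances in $[\sigma^k,1]$ at which (H) holds with at least one equality. But the lemma gives $\limsup\|b_\xi\|\le A-1$ and $\limsup\|\phi\|\le D-4\eta$, a contradiction. So (H) holds at $\varepsilon=\sigma^k$ for all $\gamma$ near $1$, and (a) applies.

### C.2 Proof of Lemma C.1(a)

For a real polynomial $p(Q)$, let $|p|_*=\limsup\|p\|$ along the sequence. We first show that
$$|p|_*\le\max_{\mathcal Q}|p|.$$
By Lemma 3.2(1) and (9), $p$ has an unbiased estimator $Y$ from $l$ blocks with $\sup|Y|\le\max_{\mathcal Q}|p|+O(1/l)$. Put
$$\tilde p_\xi=\mathbb E[\gamma^\tau\mathbf 1\{\Xi=\xi\}]=p_\xi-h^2b_\xi.$$
We have $\|\tilde p_\xi\|\le1/\gamma$, and (H) gives $\|p_\xi-\tilde p_\xi\|\le Ah^2$. For fixed $l$, the functions
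$$p=\sum_{\xi_1,\dots,\xi_l}Y\prod_ip_{\xi_i}\qquad\text{and}\qquad\mathbb E[\gamma^{T_l}Y]=\sum_{\xi_1,\dots,\xi_l}Y\prod_i\tilde p_{\xi_i}$$
therefore differ by $O(h^2)$ in norm. The second has norm at most $\gamma^{-l}\sup|Y|$. Let $\gamma\to1$ and then $l\to\infty$ to obtain the claim.

By the Stone–Weierstrass theorem, $|\cdot|_*$ extends to a submultiplicative seminorm on $C(\mathcal Q)$, dominated by the supremum norm. For continuous $f,g$ and $r>0$, it has the property
$$|g^j|_*\le Cjr^j\ \text{ for all }j\ge1\quad\Longrightarrow\quad|f|_*\le\max_{\{|g|\le r\}}|f|.\tag{10}$$
To see this, suppose first that $f$ vanishes on $\{|g|\le r'\}$ for some $r'>r$. Then $|f|_*\le|g^j|_*\sup|f/g^j|\to0$. For general $f$, it follows that multiplying by a continuous cutoff equal to $1$ on $\{|g|\le r'\}$ does not change $|f|_*$. Shrinking the support of the cutoff to $\{|g|\le r\}$ proves (10).

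By (H), we may apply (10) with $g=\phi$ and $r=D-2\eta$. Since $\{|\phi|\le D-2\eta\}\subseteq\mathcal K$, this proves (a) for polynomials in $Q$. A polynomial in $(\gamma,Q)$ differs from its value at $\gamma=1$ by $O(h^2)$ in norm, so (a) holds for it too.

Finally, write a regular function as $f=p/p'$. After squaring and scaling the denominator, we may assume $0<p'\le1$ on $\{1\}\times\mathcal K$. Then $\limsup\|1-p'\|<1$. The series $f=p\sum_j(1-p')^j$ converges geometrically, both in norm and on $\{1\}\times\mathcal K$. Applying (a) to its partial sums proves (a) for $f$. ∎

### C.3 Proof of Lemma C.1(b)

**Step 1: oscillating exponentials.** Put $t=\pm\sqrt2nh$ and $\Phi=\mathbb E[\gamma^\tau e^{itU}]$. By (7), $\|\Phi\|\le1/\gamma$. The functions $p_\xi$, $b_\xi$ and $\phi$ have bounded norms, and $\mathbb EU=\phi$. Hence
$$e^{-it\phi}\Phi=\sum_\xi(p_\xi-h^2b_\xi)e^{it(U(\xi)-\phi)}=1-h^2G+O(h^3),\qquad G:=\sum_\xi b_\xi+n^2\operatorname{Var}U,$$
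with the remainder measured in norm. By (a) and (6), $\limsup\|G\|<2n-1$. Inverting the right side gives, for $\gamma$ near $1$,
$$\|e^{it\phi}\|\le\gamma^{-1}\big(1+h^2\|G\|+O(h^3)\big)\le e^{2nh^2}=e^{\sqrt2h|t|}.$$
Any real $\omega$ is an integer multiple of $t$ plus a remainder of size $O(h)$. Therefore
$$\|e^{i\omega\phi}\|\le2e^{\sqrt2h|\omega|}\qquad(\omega\in\mathbb R).$$

Let $F$ be holomorphic near the strip $|\operatorname{Im}\zeta|\le\sqrt2h$, with $F$ and $F'$ decaying exponentially along it. Fourier inversion, a contour shift, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\|F(\phi-\phi^c)\|\le\frac1\pi\int|\hat F(\omega)|e^{\sqrt2h|\omega|}d\omega\le C\max_\pm\|F(\cdot\pm i\sqrt2h)\|_{H^1(\mathbb R)},\tag{11}$$
where $C$ is absolute and $H^1$ is the Sobolev space.

**Step 2: a flat cutoff.** Put $\Lambda=\pi/(4\sqrt2h)$, so that $k=e^{2\Lambda(D-8\eta)}$. Define
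$$k_1=\lceil e^{2\Lambda(D-6\eta)}\rceil,\qquad k_2=\lceil e^{2\Lambda(D-5\eta)}\rceil,\qquad\theta=\tanh(\Lambda\zeta),$$
$$\chi(\zeta)=\frac1\Sigma\sum_{l=k_1}^{k_2}\frac{1-\theta^{2l}}l,\qquad\Sigma=\sum_{l=k_1}^{k_2}\frac1l.$$
For small $h$ we have $\Sigma\ge\Lambda\eta$.

On the strip, $|\operatorname{Im}\Lambda\zeta|\le\pi/4$. There $|\theta|\le1$ and $|1-\theta^2|\le4e^{-2\Lambda|\operatorname{Re}\zeta|}$. The derivative of $\chi$ telescopes:
$$\chi'=-\frac{2\Lambda}\Sigma\,\theta^{2k_1-1}\big(1-\theta^{2(k_2-k_1+1)}\big).$$
With $r=D-5\eta$, it follows that on the strip
$$|\chi|+|\chi'|\le C_\eta\min\big\{1,e^{-2\Lambda(|\operatorname{Re}\zeta|-r)}\big\}.$$
Apply (11) to $F=\zeta^j\chi(\zeta)$ for a fixed $j\ge1$. The part of the $H^1$ norm from $|\operatorname{Re}\zeta|>r$ vanishes as $h\to0$. Thus
$$\limsup\big\|(\phi-\phi^c)^j\chi(\phi-\phi^c)\big\|\le Cjr^j,\tag{12}$$
with $C$ independent of $j$.

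**Step 3: removing the cutoff.** For $0<s\le L$,
$$\frac{d\log\tanh s}{d\log s}=\frac{2s}{\sinh2s}\ge e^{-2L}.$$
Hence $\tanh(\sigma L)\le\sigma^{e^{-2L}}$. Take $L=2\Lambda\eta$. By admissibility, on $\mathcal W$,
$$0\le1-\chi(\phi-\phi^c)\le\tanh^{2k_1}(2\Lambda\eta\sigma)\le\sigma^{2k}.$$
Since $\varepsilon\ge\sigma^k$, we obtain $\|1-\chi(\phi-\phi^c)\|\le\sigma^k\to0$. So (12) also holds without the factor $\chi$.

It suffices to prove (b) along subsequences on which $\phi^c$ converges, say to $c_0\in[-\eta,\eta]$. There (10) applies with $g=\phi-c_0$ and $f=\phi$. It gives $|\phi|_*\le r+\eta=D-4\eta$. ∎

## Appendix D Proof of Theorem 5.1

Choose $D<L<L_1<L_2$ with $\pi L_2/\sqrt8<c$.

### D.1 An analytic path

Some path of length below $L$ joins $\mathcal U$ to an infeasible model. After slowing it down at its corners, we may take it to be $C^1$. Its speed is bounded and upper semicontinuous, so it has a continuous strict majorant with integral below $L$.

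Reparametrize the path by this majorant, and slow it to rest near both ends. We obtain a path on $[0,1]$, with speed everywhere below $L$, whose even $2$-periodic extension is $C^1$.

Approximate the extension in $C^1$ by a trigonometric polynomial, and normalize each $x_z$. The speed bound and the endpoint conditions are open, by Lemma 2.2 and the openness of $\mathcal U$. This gives a periodic real-analytic path $x(w)$ such that, with $Q^w=x(w)^2$,
$$Q^0\in\mathcal U,\qquad Q^1\text{ is infeasible},\qquad\|\dot x\|_x<L\text{ on }\mathbb R.$$
It extends holomorphically to a fixed strip, where $\sum_ox_z(o)^2=1$ still holds.

### D.2 Every policy has a bounded holomorphic value

Choose $v$ with $v\cdot y\ge1$ for all $y\in\mathcal J(Q^1)$. For a policy $\pi$, define
$$G(w)=h^2\,v\cdot J^u(\pi;Q^w).$$
As $\gamma\to1$, the nonnegative solutions of (3) for $Q^1$ accumulate in $\mathcal F(Q^1)$. Hence $G(1)\ge\frac12$ for every policy when $\gamma$ is near $1$.

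Put $c_z(t)=4|\dot x_z(t)|^2$ for real $t$. By the speed bound and LP duality, there is a function $g$ on $\mathcal S$ with
$$c_z(t)+\sum_{s'}P^t(s'|z)g(s')-g(s)<L^2\qquad\text{for all }z=(s,a),$$
where $P^t$ is the kernel of $Q^t$. The same $g$ works for nearby $t$. By periodicity, finitely many such functions suffice for all $t$.

Let $w=t+iy$. Uniformly in $t$, we have $|Q^w_z(o)|=Q^t_z(o)+O(y^2)$ and
$$\sum_o|Q^w_z(o)|=1+2|\operatorname{Im}x_z(w)|^2=1+\tfrac12y^2c_z(t)+O(y^4).$$
For small $|y|$, the function $W=1+\frac12y^2g$ therefore takes values in $[\frac12,2]$ and satisfies
$$\sum_o|Q^w_z(o)|\,W(s'(o))\le e^{L_1^2y^2/2}\,W(s).$$
The action probabilities of $\pi$ are nonnegative and do not depend on $w$. By induction, the complex weights of all histories of length $l$ have total modulus at most $4e^{lL_1^2y^2/2}$.

Set $y_0=\sqrt2h/L_2$. For $|y|\le y_0$,
$$\gamma e^{L_1^2y^2/2}\le e^{-(1-L_1^2/L_2^2)h^2}.$$
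Summing over time shows that $G$ is holomorphic on $|\operatorname{Im}w|<y_0$. There $|G|\le M$, for a constant $M\ge1$ independent of $\gamma$ and $\pi$.

### D.3 Interpolation in a strip

**Lemma D.1.** *Let $G$ be holomorphic on $|\operatorname{Im}w|<y_0\le\pi/4$, with $|G|\le M$, $M\ge1$ and $|G(1)|\ge\frac12$. Put $k=\lceil e^{\pi/(2y_0)}\log(4M)\rceil$. If $w_1,\dots,w_k\in[0,1]$ are pairwise at least $\Delta$ apart, then*
$$\max_j|G(w_j)|\ge\frac1{8k}\Big(\frac\Delta2\Big)^{k-1}.$$

*Proof.* The Blaschke factors of the strip are $B_j(w)=\tanh\frac{\pi(w-w_j)}{4y_0}$. They satisfy $|B_j|\le1$ and
$$|B_j(w_l)|\ge\Delta/2\quad(l\ne j),\qquad|B_j(1)|\le1-e^{-\pi/(2y_0)}.$$
The function
$$G_0=\sum_jG(w_j)\prod_{l\ne j}\frac{B_l}{B_l(w_j)}$$
agrees with $G$ at every $w_j$. It is bounded by $S:=k(2/\Delta)^{k-1}\max_j|G(w_j)|$. By the Schwarz lemma, $|G-G_0|\le(M+S)\prod_j|B_j|$. At $w=1$ this gives
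$$\frac12\le S+\frac{M+S}{4M}\le\frac14+2S.$$
Hence $S\ge\frac18$. ∎

### D.4 The testing argument

Put $\bar w=c_2/\sqrt{N+2}$. The squared Hellinger distance between one sample from $Q^w$ and one from $Q^0$ is $O(w^2)$, for every $\mu$. Choose $c_2\in(0,1)$ so small that, for all $w\in[0,\bar w]$, the model $Q^w$ lies in $\mathcal U$ and its dataset is within total variation distance $\frac18$ of the dataset under $Q^0$.

Take $k$ from Lemma D.1, and consider the $8k$ grid points $j\bar w/(8k)$, $0\le j<8k$. Put
$$\epsilon_0=\|v\|_\infty^{-1}\Big(\frac{\bar w}{16k}\Big)^k.$$
Since $|G(w)|\le\|v\|_\infty\,\mathrm{violation}(\pi;Q^w)$, the lemma shows that each policy has violation at most $\epsilon_0$ at fewer than $k$ grid points.

Suppose the learner receives data from $Q^0$ and is evaluated at a uniformly random grid point. It then succeeds with probability at most $\frac18$. Giving it data from that grid point instead adds at most $\frac18$. So at some grid point it fails with probability at least $\frac34$.

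Finally, $\epsilon_0\ge(N+2)^{-Ck\log k}$ and $\log k=\pi L_2/(\sqrt8h)+O(1)$. Hence $Ck\log k\le e^{c/h}$ for $\gamma$ near $1$. ∎

## Appendix E Proof of Theorem 6.1

The coefficients of (3) are continuous in $(\gamma,Q)$. The basis $(B,\mathcal I)$ therefore remains optimal and nondegenerate on a small neighborhood $\mathcal U$, for all $\gamma$ near $1$. Its multipliers $\lambda_i$ and reduced costs $\Delta_z$ stay between two positive constants. If $\nu^\pi$ is the unnormalized occupancy measure of any policy, LP duality gives
$$J(\pi^*)-J(\pi)=\sum_{i\in\mathcal I}\lambda_iJ^u_i(\pi)+\sum_{z\notin B}\Delta_z\nu^\pi_z.\tag{13}$$

**Positivity of $D$.** At $(1,Q^0)$, the balance equations of all states, restricted to $B$, have rank $|\mathcal S|-1$. Thus no proper nonempty subset of them sums to zero.

The basic solution is a flow that is positive on $B$. A state without mass would have a zero balance equation, so every state has mass and is recurrent. The equations of a recurrent class sum to zero, so there is only one class. Hence the model restricted to $B$ is communicating.

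Perturbing the right sides of the active constraints keeps the basic solution positive. So $0$ is interior to the restricted set $\mathcal J(Q^0)$. Lemma 2.2 and continuity give $D>0$ for small $\mathcal U$.

**Part 1.** The coverage condition gives $\mu\ge c_3/\psi$ on $B$, for a constant $c_3>0$. Apply Theorem 4.1 on $B$ with a slightly larger $c$. Let $\epsilon$ be its error bound, and take the target $y=\epsilon\mathbf 1$.

With probability at least $1-\delta$, we have $0\le J^u_i(\hat\pi)\le2\epsilon$ for all $i\in\mathcal I$. The normalized occupancy measure of $\hat\pi$ then solves the basis system with right side perturbed by $O(h^2\epsilon)$. So the inactive constraints hold too. By (13), the reward gap is $O(\epsilon)$. The slack in $c$ absorbs the constants.

**Part 2.** Suppose that a policy has reward gap and total violation at most $\epsilon$. By (13),
$$\sum_{i\in\mathcal I}|J^u_i(\pi)|+\sum_{z\notin B}\nu^\pi_z\le C\epsilon.$$
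Modify the policy so that, when it first attempts an action outside $B$, it switches permanently to a fixed policy on $B$. This changes each utility by at most $2h^{-2}\sum_{z\notin B}\nu^\pi_z$. The modified policy uses only $B$, and its violation of the equalities is $O(h^{-2}\epsilon)$.

Choose a model of $\mathcal U$ whose restriction to $B$ has $\mathsf D$ close to $D$, and fix its rows outside $B$. Samples from those rows then carry no information. Apply Theorem 5.1 to the resulting open slice of $\mathcal U$, with a slightly smaller $c$. The slack in $c$ absorbs the factor $O(h^{-2})$. ∎
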